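\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Differential Privacy among Several Bayesians:\\ $\log(1/\delta)$ as a Depth of Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kasiviswanathan and Smith showed that, when $\delta$ is well below $1/n$, a Bayesian observer of an $(\eps,\delta)$-differentially private release almost always reaches nearly the same conclusions with or without any one record. We ask what remains of this guarantee when several observers act on the release and must anticipate one another. As in their model, the observers have a correct prior and know whether the record was used.

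The guarantee can fail with probability close to one, however small $\eps$ and $\delta$ are. For a count with Gaussian noise, we give a two-player game whose only approximately rational outcome is reversed by including one record.

We then characterize the mechanisms that keep the guarantee, for finite data domains and games whose payoffs may depend on the release. Withstanding $k$ levels of mutual reasoning among $m\ge2$ agents with payoff tolerance $\eta\le 1/20$ corresponds to differential privacy with $\eps=\Theta(\eta)$ and $\delta=(\Theta(\eta/m))^k$. The correspondence holds up to discarding rare transcripts by a public rule, and up to an additive change in $k$ that is logarithmic in $n$, the record length and $\log(1/\delta)$. In particular, a mechanism that withstands unbounded reasoning is statistically close to one with pure differential privacy.
\end{abstract}

\section{Introduction}

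Differential privacy \cite{DMNS} is usually explained as a promise to a prospective participant: what happens to her if her record is used would have been almost as likely to happen if it were not. Kasiviswanathan and Smith \cite{KS} made this precise for an adversary with arbitrary side information. They compared the adversary's posterior when the record is used with the posterior when it is not. If $\delta\ll\eps^2/n$, then with high probability the two are close for all $n$ participants. This supports the usual reading of $\delta$ as a failure probability, which stops mattering once it is small.

The consequences of a release, however, are rarely decided by one party. Insurers, lenders and employers see the same statistics and hold different side information, and what each does depends on what it expects from the others. An agent's behavior then depends on its beliefs about other agents' beliefs, on their beliefs about its own, and so on.

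We extend the posterior-to-posterior formulation to this setting and find that $\delta$ plays a different role there. Our first result is that the Gaussian mechanism breaks the promise with probability close to one, in a simple two-player game with independent, uniformly random records. Every purely private mechanism with $\eps\le1/10$ keeps the promise in the same game.

Our main result applies to every mechanism with a finite data domain and countably many outputs. Suppose that $m$ agents ignore payoff differences of at most $\eta$, and that $\eps$ is a small multiple of $\eta$. Then $(\eps,\delta)$-differential privacy withstands about
\[
\frac{\log(1/\delta)}{\log\Theta(m/\eta)}
\]
levels of mutual reasoning. Conversely, suppose a mechanism withstands that many levels, even with only constant probability. Then it is $(O(\eta),\delta)$-differentially private once a public rule has discarded some of its transcripts. Theorem~\ref{thm:main} gives the lower-order terms.

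The theorem gives a meaning to each of the customary choices of $\delta$. Among $n$ agents, $\delta=n^{-k}$ corresponds to $k\pm O(1)$ levels, negligible $\delta$ to every constant number of levels, and $\delta=0$ to unbounded reasoning. It also determines the cost of the stronger guarantee. For $k\ge C\log d$, releasing $d$ marginals to constant accuracy against two agents of depth $k$ takes $\Theta(\sqrt{d\min\{k,d\}})$ records.

\paragraph{Organization.}
Section~\ref{sec:sem} gives the model and the results, and Section~\ref{sec:related} compares them with earlier work in privacy and game theory. The proofs are in Section~\ref{sec:proofs}. Their main tool is the Contagion Lemma of Section~\ref{sec:contagion}. Section~\ref{sec:disc} treats sample complexity and the limits of the model.

\subsection{Differential Privacy}

A database is an element of $\D^n$, where $\D$ is finite and $|\D|\ge2$. Two databases are \emph{neighbors} if they differ in at most one entry. We write $x_{-i}$ for $x$ with entry $i$ reset to a fixed default element of $\D$. A mechanism $\A$ outputs a \emph{transcript} in a countable set $T$, and we put $p_x(t)=\Pr[\A(x)=t]$. Let $(u)_+=\max\{u,0\}$.

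\begin{definition}[\cite{DMNS,DKMMN}]
$\A$ is $(\eps,\delta)$-differentially private if all neighbors $y,y'$ satisfy
\[
\sum_t\bigl(p_y(t)-e^\eps p_{y'}(t)\bigr)_+\le\delta .
\]
Equivalently, $p_y(S)\le e^\eps p_{y'}(S)+\delta$ for every $S\subseteq T$. The case $\delta=0$ is called pure, or $\eps$-differential privacy.
\end{definition}

\section{Strategic Semantics of Differential Privacy}\label{sec:sem}

We begin with a situation in which two observers have to reason about each other.

\begin{example}\label{ex:firms}
The records $x_1,\dots,x_n$ are independent fair bits that indicate an illness, and the default value is $0$. Alice is person $n$. Two firms know the number $s=x_1+\dots+x_{n-1}$ of other ill people up to rounding: one knows $\lfloor s/2\rfloor$ and the other knows $\lceil s/2\rceil$. So one firm, the \emph{lower} one, knows that the count is in $\{s-1,s\}$, and the \emph{upper} one knows that it is in $\{s,s+1\}$. The firms are not told which is which.

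After a statistic is published, each firm covers Alice or refuses her. Covering pays $3/8$. Refusing pays $x_n/2$. If both firms refuse, the upper firm gets a further $1/2$. That is, a firm gains by following a rival who attributes more of the published total to Alice.
\end{example}

In general, an \emph{environment} with $m$ agents consists of
\begin{itemize}
\item a finite set $\Omega$ of states, a prior $b$ on $\Omega$, and a database $x(\omega)$ for each state;
\item for each agent $j$, a partition of $\Omega$ into \emph{cells}, which describes its side information;
\item for each agent $j$, a finite set of actions and a payoff $u_j(a,\omega,t)\in[0,1]$, where $a$ is the profile of all agents' actions and $t$ is the transcript.
\end{itemize}
Following \cite{KS}, we compare $n+1$ games. In each of them $\omega$ is drawn from $b$. In Game~$0$ the curator publishes $t\sim\A(x(\omega))$. In Game~$i$, for $1\le i\le n$, it publishes $t\sim\A(x(\omega)_{-i})$. An agent's \emph{type} is the pair $(C,t)$, where $C$ is its cell containing $\omega$. The agents know which game is being played, and they form posteriors by Bayes' rule. Their side information and payoffs are the same in all the games.

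An \emph{equilibrium} assigns a distribution on actions to every type, so that types of positive probability play only best responses. We would like every equilibrium of Game~$i$ to remain a reasonable way to behave in Game~$0$. We interpret ``reasonable'' generously, using approximate interim correlated rationalizability \cite{DFM}.

\begin{definition}[Surviving actions]
Fix one of the games and a tolerance $\eta\in(0,1)$. Every action survives $0$ rounds. At a type $(C,t)$ of positive probability, an action survives $r+1$ rounds if its posterior expected payoff is within $\eta$ of the best possible against some \emph{conjecture}. A conjecture assigns to each $\omega\in C$ a distribution on profiles of the other agents' actions, each of which survives $r$ rounds at its agent's type in $(\omega,t)$. At types of probability zero, all actions survive. An action survives $\infty$ rounds if it survives every finite number.
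\end{definition}

One round removes the actions that are clearly bad whatever the others do. A second round removes those that are clearly bad if the others have reasoned for one round, and so on.

\begin{definition}[Strategic privacy]\label{def:strat}
$\A$ is $(\eta,\beta)$-strategically private at depth $k$ against $m$ agents if the following holds for every environment with $m$ agents and all equilibria $\sigma^1,\dots,\sigma^n$ of Games $1,\dots,n$. With probability at least $1-\beta$ over $(\omega,t)$ in Game~$0$, for all $i$ and $j$, every action that $\sigma^i$ plays at agent $j$'s type survives $k$ rounds in Game~$0$ with tolerance $\eta$.
\end{definition}

Informally, the use of a person's record does not force anybody to behave differently. For $m=k=1$ this is the semantic privacy of \cite{KS}, up to a factor of two in $\eta$ (Lemma~\ref{lem:basic}).

The \emph{Gaussian mechanism} for a count publishes $\sum_i x_i+Z$, where $\Pr[Z=z]\propto e^{-z^2/(2\tau^2)}$ on the integers. For $\tau\ge1$ it is $(2/\sqrt\tau,\,e^{-\tau})$-differentially private, and $\Pr[|Z|\ge u]\le2e^{-u^2/(2\tau^2)}$ \cite{CKS,BS}.

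\begin{theorem}\label{thm:gauss}
Consider Example~\ref{ex:firms} with tolerance $1/10$.
\begin{enumerate}
\item[(1)] In Game~$n$, for any mechanism, covering is the only action that survives $n+1$ rounds at any type of positive probability. The same is true in Game~$0$ if the mechanism is $\eps$-differentially private with $\eps\le1/10$.
\item[(2)] Take the Gaussian mechanism with any $\tau\ge1$ and $n\ge1000\tau^2$. In Game~$0$, with probability at least $1-4e^{-\tau^2/5}$, refusing is the only action of either firm that survives $\lfloor6\tau^2\rfloor+4$ rounds.
\end{enumerate}
\end{theorem}

So for large $\tau$, Alice is always covered if she stays out of the study and almost always refused if she joins. This happens although, with high probability, both firms' posteriors on her bit remain close to $1/2$.

To characterize strategic privacy, we must set aside failures that everyone can recognize from the transcript. Consider the mechanism that publishes the whole database with probability $\beta$ and is otherwise silent. When it is silent, no amount of reasoning changes anything. The next definition accounts for such failures.

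\begin{definition}[Filters]
$\A$ is $(\eps,\delta)$-differentially private \emph{up to a $\beta$-filter} if there is a function $w:T\to[0,1]$ such that, for every database $x$ and all neighbors $y,y'$,
\[
\sum_t w(t)\,p_x(t)\ge1-\beta
\qquad\text{and}\qquad
\sum_t w(t)\bigl(p_y(t)-e^\eps p_{y'}(t)\bigr)_+\le\delta .
\]
\end{definition}

The filter accepts $t$ with probability $w(t)$ and never looks at the data. The case $\beta=0$ is ordinary $(\eps,\delta)$-differential privacy. For $\beta<1$, rerunning $\A$ until the filter accepts gives a differentially private mechanism within statistical distance $\beta$ of $\A$ (Lemma~\ref{lem:basic}).

\begin{theorem}[Main Theorem]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(1)] Suppose $\A$ is $(\eps,\delta)$-differentially private up to a $\beta$-filter, and $\xi=\eta-(e^\eps-1)>0$. Then for all finite $k$ and $m$, it is $(\eta,\beta')$-strategically private at depth $k$ against $m$ agents, where
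\[
\beta'=\beta+2n\delta\,(2m/\xi)^k .
\]
\item[(2)] Let $\eta\le1/20$, $m\ge2$ and $\delta,\gamma\in(0,1)$. Put
\[
B=\Bigl\lfloor\frac m2\Bigr\rfloor\Bigl\lfloor\frac1{10\eta}\Bigr\rfloor\ \ge\ \frac{m}{45\eta},
\qquad
H=\log_2\frac{16\,n\,|\D|^n}{\gamma^2\delta}.
\]
Suppose $\A$ is $(\eta,\beta)$-strategically private against $m$ agents at some depth
\begin{equation}\label{eq:depth}
k\ \ge\ \log_B\frac1\delta+\log_B\frac{128\,nH^2}{\gamma^3}+\log_2\frac1\gamma+3 .
\end{equation}
Then $\A$ is $(13\eta,\delta)$-differentially private up to a $(\beta+5\gamma)$-filter.
\end{enumerate}
\end{theorem}

In the converse of \cite{KS}, the resulting $\delta$ is twice the failure probability of the semantic guarantee. In part (2), the failure probability $\beta$ may be a constant, and $\delta$ is still exponentially small in the depth.

For unbounded depth the characterization takes a simple form. Let
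\[
T_\eps=\{t\in T:\ p_y(t)\le e^\eps p_{y'}(t)\text{ for all neighbors }y,y'\}.
\]

\begin{corollary}[Unbounded depth]\label{cor:pure}
If $p_x(T_\eps)\ge1-\beta$ for all $x$ and $\eta>e^\eps-1$, then $\A$ is $(\eta,\beta)$-strategically private at depth $\infty$ against any number of agents.

Conversely, suppose $\A$ is $(\eta,\beta)$-strategically private at depth $\infty$ against two agents, with $\eta\le1/20$ and $\beta<1$. Then $p_x(T_{13\eta})\ge1-\beta$ for all $x$. Moreover, there is a purely $26\eta$-differentially private mechanism that is within statistical distance $\beta$ of $\A$ on every database.
\end{corollary}

\begin{corollary}[The scale $\delta=n^{-a}$]\label{cor:scale}
Fix an integer $a\ge3$ and $\eta\le1/30$. Let $|\D|\le2^n$, let $n$ be sufficiently large, and consider $n$ agents.
\begin{enumerate}
\item[(1)] If $e^\eps\le1+\eta/2$, then $(\eps,n^{-a})$-differential privacy implies $(\eta,O(1/n))$-strategic privacy at depth $a-2$.
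\item[(2)] $(\eta,\beta)$-strategic privacy at depth $a+16$ implies $(13\eta,n^{-a})$-differential privacy up to a $(\beta+1/25)$-filter.
\end{enumerate}
\end{corollary}

\begin{remark}
These results are consistent with closure under post-processing. That property compares the outcomes of a \emph{fixed} strategy profile. Here the agents adapt their strategies to the game they are in, just as the adversary of \cite{KS} adapts its update rule. When Definition~\ref{def:strat} holds, the agents can keep their old strategies outside an event of probability $\beta$, and post-processing then applies. In Theorem~\ref{thm:gauss} they cannot keep them.
\end{remark}

\subsection{Related Approaches}\label{sec:related}

\paragraph{A Single Bayesian.}
The posterior-to-posterior comparison is due to \cite{KS}, who credit the underlying idea to Dwork and McSherry. Kifer et al.\ \cite{Kifer} extend it to concentrated and R\'enyi differential privacy. Both papers discuss an example of Dwork and McSherry in which Gaussian noise greatly shifts the posterior of an adversary whose prior is badly wrong. Both regard this as a fault of the prior.

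Our results give that example a different significance. An agent with a correct prior may have to consider a rival who considers a rival who, many steps later, holds just such a belief. Indeed, for $t\in T_\eps$ the two posteriors are within a factor $e^{2\eps}$ of each other under every prior. So by Corollary~\ref{cor:pure}, protection at unbounded depth against two agents with correct priors implies the ``reality-oblivious'' privacy defined in the appendix of \cite{KS}.

\paragraph{Higher-Order Beliefs.}
That unlikely events can determine behavior through higher-order beliefs is a classical insight of game theory. Example~\ref{ex:firms} is modeled on Rubinstein's electronic mail game \cite{Rub} and on global games \cite{CvD}. The closest general result is due to Kajii and Morris \cite{KM}, building on Monderer and Samet \cite{MS}. They show that two priors are strategically close exactly when they are close ex ante and, with high probability, the closeness of their conditionals is approximate common knowledge. Part (1) of Theorem~\ref{thm:main} is a quantitative, finite-depth argument of that kind.

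Their criterion concerns a given pair of priors on a given type space. Our question concerns a mechanism, over all side information, and the main new step is part (2). There, the side information must be fixed before the mechanism runs. It has to exploit whichever transcript appears, although the databases that make a transcript revealing can be different for each transcript and can be too numerous to list.

\paragraph{Privacy and Incentives.}
McSherry and Talwar \cite{MT} used differential privacy to bound a participant's effect on the outcome of a mechanism. Pai, Roth and Ullman \cite{PRU} use private signals to limit what repeated play can sustain. Cummings, Ligett, Pai and Roth \cite{CLPR} show that changing $\eps$ can have unexpected effects when behavior adjusts in equilibrium. We know of no earlier work that relates $\delta$ to higher-order beliefs.

\section{Proofs of Main Results}\label{sec:proofs}

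Section~\ref{sec:basic} records some elementary facts, and Section~\ref{sec:gauss} treats the Gaussian mechanism. Section~\ref{sec:contagion} proves the Contagion Lemma, and Section~\ref{sec:general} proves the main theorem and its corollaries.

\subsection{Strategic Privacy, Filters and their Basic Properties}\label{sec:basic}

Recall that $\A$ is \emph{$(\eta,\beta)$-semantically private} \cite{KS} if, for every prior on databases, the following holds with probability at least $1-\beta$ in Game~$0$: for all $i$, the posteriors of Games~$0$ and~$i$ are within statistical distance $\eta$. We count a transcript that is impossible in some Game~$i$ as a violation.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(1)] At every type, the set of actions that survive $r$ rounds is nonempty and decreases with $r$. Hence strategic privacy at one depth implies it at all smaller depths.
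\item[(2)] Let $\A$ be $(\eps,\delta)$-differentially private up to a $\beta$-filter, with $\beta<1$. Let $\A'$ rerun $\A$ until the filter accepts. Then $\A'$ is $\bigl(2\eps,(1+e^\eps)\delta/(1-\beta)\bigr)$-differentially private. Its output law $p'_x$ is within statistical distance $\beta$ of $p_x$, and $p'_x\le p_x/(1-\beta)$.
\item[(3)] For $m=k=1$, $(\eta/2,\beta)$-semantic privacy implies $(\eta,\beta)$-strategic privacy, which in turn implies $(\eta,\beta)$-semantic privacy.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}.

\subsection{Case of the Gaussian Mechanism: Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}

\begin{proof}
Fix the transcript $t$. For $0\le v\le n$, call the firm that knows $s\in\{v-1,v\}$ \emph{type $v$}. It is the upper firm exactly when $s=v-1$, and its rival then has type $v-1$.

(1) The bit $x_n$ is independent of the other records. So every type gives $x_n=1$ probability $1/2$ in Game~$n$. In Game~$0$ with an $\eps$-differentially private mechanism, this probability is at most $e^\eps/(1+e^\eps)<0.53$. Without the bonus, refusing therefore pays less than $0.265<3/8-1/10$.

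Type $0$ is never the upper firm, so it must cover after one round. Type $v$ cannot earn the bonus if type $v-1$ must cover or has probability zero. By induction, type $v$ must cover after $v+1$ rounds.

(2) By the Gaussian tail bound and Hoeffding's inequality, the event
\[
|Z|\le3\tau^2\quad\text{and}\quad|s-(n-1)/2|\le n/100
\]
has probability at least $1-2e^{-9\tau^2/2}-2e^{-n/5000}\ge1-4e^{-\tau^2/5}$. Assume it occurs, and put $v_0=t-\lceil3\tau^2\rceil-1$. Since $t=s+x_n+Z$ and $n\ge1000\tau^2$,
\begin{equation}\label{eq:v0}
0.48n\ \le\ s-6\tau^2-2\ \le\ v_0\ \le\ s\ \le\ n-2 .
\end{equation}

Consider type $v_0$. Conditioned on either of its possible counts $s'$, the posterior odds of $x_n=1$ are
\[
\exp\Bigl(\frac{2(t-s')-1}{2\tau^2}\Bigr)\ge e^3>19 .
\]
Refusing thus pays more than $0.475=3/8+1/10$, and type $v_0$ must refuse after one round.

Now let $v_0<v\le n-1$, and suppose type $v-1$ must refuse. Type $v$ considers four values of the pair (count, $x_n$):
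\[
(v,0),\qquad(v,1),\qquad(v-1,0),\qquad(v-1,1).
\]
Refusing pays $0$, $1/2$, $1/2$ and $1$ in these cases, respectively. The first and last cases have the same total, so the transcript does not change their relative probability. Their prior ratio is
\[
\tbinom{n-1}{v}:\tbinom{n-1}{v-1}=(n-v):v ,
\]
so the average payoff over these two cases is $v/n$. Refusing therefore pays at least $\min\{1/2,v/n\}\ge0.48>3/8+1/10$, and type $v$ must refuse one round later.

The realized types are $s$ and $s+1$. By \eqref{eq:v0}, both must refuse after $s+2-v_0\le6\tau^2+4$ rounds.
\end{proof}

\subsection{A Useful Tool: The Contagion Lemma}\label{sec:contagion}

An \emph{edge} is a triple $f=(i,y,y')$ in which $y$ and $y'$ differ exactly in entry $i$. Let $\EE$ be the set of edges, and let $\EE_i$ consist of those with index $i$. In this subsection $\eps=13\eta$. The \emph{leakage} of $f$ at $t$ is
\[
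\lambda_f(t)=
\begin{cases}
p_y(t)&\text{if }p_y(t)>e^\eps p_{y'}(t),\\
0&\text{otherwise.}
\end{cases}
\]
Note that $\lambda_f(t)\ge(p_y(t)-e^\eps p_{y'}(t))_+$.

\begin{lemma}[Contagion Lemma]\label{lem:contagion}
Assume the hypotheses of Theorem~\ref{thm:main}(2). For all distributions $\mu$ on $\D^n$ and $\nu$ on $\EE$, there is a set $G\subseteq T$ with
\[
\sum_x\mu(x)\,p_x(G)\ge1-\beta-4\gamma
\qquad\text{and}\qquad
\sum_{t\in G}\sum_f\nu(f)\,\lambda_f(t)\le\gamma\delta .
\]
\end{lemma}

The proof builds an environment with two parts. In a few \emph{seed} states, an agent knows that the database is one of the two ends of an edge, and bets on which. If that edge leaks at $t$, the bet changes between the two games. The other states form a butterfly network, which spreads such a change to $B$ times as many nodes in each round. We attach seeds at random, at all relevant scales of likelihood, so that one network serves for most transcripts.

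\begin{proof}
\textbf{Step 1: the set $G$.}
Let $\bar\nu$ be the law of a uniformly chosen end of an edge drawn from $\nu$. Put
\[
\mu'=(1-\gamma)\mu+\tfrac\gamma2\,\bar\nu+\tfrac\gamma2\,\mathrm{Unif}(\D^n),
\qquad
U(t)=\sum_x\mu'(x)p_x(t).
\]
Transcripts with $U(t)=0$ never occur, and we delete them from $T$. For $f=(i,y,y')$, write $p_f=p_y+p_{y'}$. The last two terms of $\mu'$ give
\begin{equation}\label{eq:dom}
\sum_f\nu(f)\,p_f(t)\le\frac{4U(t)}\gamma
\qquad\text{and}\qquad
p_y(t)\le\frac{2|\D|^n}{\gamma}\,U(t)\quad\text{for all }y .
\end{equation}

Let $\theta=\gamma\delta/n$. Call $t$ \emph{dangerous} if some $i$ satisfies
\[
\sum_{f\in\EE_i}\nu(f)\lambda_f(t)>\theta\,U(t).
\]
Let $i(t)$ be the least such $i$, and put $i(t)=1$ if there is none. Let $G$ be the set of transcripts that are not dangerous. The second inequality of the lemma holds because $n\theta=\gamma\delta$. Since $\mu$ and $\mu'$ are within statistical distance $\gamma$, the first will follow from
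\begin{equation}\label{eq:goal}
U(T\setminus G)\le\beta+3\gamma .
\end{equation}

\medskip\noindent\textbf{Step 2: states.}
Let $h=\lfloor m/2\rfloor$, $c=\lfloor1/(10\eta)\rfloor$ and $\Sigma=\Z_h\times\{1,\dots,c\}$, so that $|\Sigma|=B\ge2$. Put
\[
N=\Bigl\lceil\log_B\frac{128\,nH^2}{\gamma^3\delta}\Bigr\rceil,
\qquad K=\lceil\log_2(1/\gamma)\rceil,
\qquad L=N+K-1 .
\]
By \eqref{eq:depth}, $L+2\le k$.

A \emph{node} is a pair $(\ell,v)$ with \emph{layer} $\ell\in\{0,\dots,L\}$ and address $v\in\Sigma^N$. It contains one state $(\ell,v,x)$ for each database $x$. This state has database $x$ and weight $\kappa_\ell\,\mu'(x)$, where $\kappa_\ell=2^{-\ell-1}B^{-N}$. Thus layer $\ell$ has total weight $2^{-\ell-1}$.

Each address $v$ also has an integer \emph{scale} $g_v$ and a set of edges $E_v\subseteq\EE$, to be chosen in Step 6. For each $f=(i,y,y')\in E_v$ there are two \emph{seed states} $(v,f,y)$ and $(v,f,y')$. Their databases are $y$ and $y'$, and each has weight $\kappa_L2^{-g_v}$. The seed states form layer $L+1$.

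The prior is proportional to these weights. If $S$ denotes the total weight of the seed states, the normalizing constant is at most $1+S$.

\medskip\noindent\textbf{Step 3: side information and payoffs.}
Form two teams, $0$ and $1$, each with $h$ agents indexed by $\Z_h$. A leftover agent has a single action and plays no role. The members of team $\ell\bmod2$ are the \emph{guards} of layer $\ell$. Their cells are as follows.
\begin{itemize}
\item Let $\ell<L$, and call digit number $(\ell\bmod N)+1$ of an address \emph{active}. Guard $j$ gives a node with active digit $(a,\cdot)$ the label $a$ if the node is in layer $\ell$, and the label $a+j$ if it is in layer $\ell+1$. Nodes of these two layers share a cell when their labels agree and their addresses agree outside the active digit. Each cell thus consists of $c$ nodes from each of the two layers.
\item For a guard of layer $L$, a cell consists of a node $(L,v)$ and all seed states with address $v$.
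\item For a guard of layer $L+1$, a cell consists of the two seed states with given $v$ and $f$.
\end{itemize}
Members of team $1$ have one extra cell, namely all of layer $0$. For each team member, these cells partition the states.

Every team member has actions $0$ and $1$, with the following payoffs.
\begin{itemize}
\item In a cell where it guards a layer $\ell\le L$, action $0$ pays $2\eta$. Action $1$ pays $1$ if the state is in layer $\ell+1$ and some member of the other team plays $1$. Otherwise it pays $0$.
\item In the cell $\{(v,f,y),(v,f,y')\}$, where $f=(i,y,y')$, action $0$ pays $1/2+2\eta$. Action $1$ pays $1$ if the database is $y$ and $i=i(t)$. Otherwise it pays $0$.
\item In the extra cell, action $0$ pays $2\eta$ and action $1$ pays $0$.
\end{itemize}

\medskip\noindent\textbf{Step 4: Game $i$.}
The transcript is public, so an equilibrium can be chosen separately for each $t$. If $i(t)=i$, let $\sigma^i$ play $0$ at every type. To check that this is an equilibrium, note that $y_{-i}=y'_{-i}$ for every edge $(i,y,y')$. A guard of layer $L+1$ therefore expects at most $1/2$ from action $1$. Every other type expects $0$ from it.

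If $i(t)\ne i$, let $\sigma^i$ be any equilibrium of the finite game conditioned on $t$, which exists by Nash's theorem. The choice is arbitrary if $t$ is impossible in Game~$i$.

With these equilibria, the requirement of Definition~\ref{def:strat} fails at $(\omega,t)$ whenever action $0$ of some team member does not survive $k$ rounds in Game~$0$.

\medskip\noindent\textbf{Step 5: Game $0$.}
Say that $t$ is \emph{caught at $v$} if some $f=(i(t),y,y')\in E_v$ satisfies
\begin{equation}\label{eq:caught}
\lambda_f(t)>0,\qquad
2^{-g_v}p_y(t)\ge U(t),\qquad
2^{-g_v}\!\!\sum_{f'\in E_v\setminus\{f\}}\!\!p_{f'}(t)\le U(t).
\end{equation}
Fix such $t$, $v$ and $f$. Call a node or seed state \emph{infected} once action $0$ has been eliminated there for at least one of its guards. In all later rounds, every conjecture has that guard play $1$ there.

\emph{Round 1.} The guards of $(v,f,y)$ give the database $y$ posterior probability more than
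\[
\frac{e^\eps}{1+e^\eps}=\frac12+\frac12\tanh(6.5\eta)>\frac12+3\eta .
\]
Here we used $\tanh u\ge u-u^3/3$ and $\eta\le1/20$. So action $1$ beats action $0$ by more than $\eta$, and $(v,f,y)$ is infected.

\emph{Round 2.} Consider the cell of a guard of $(L,v)$, and measure posterior weights in units of $\kappa_L$. The state $(v,f,y)$ has weight $M=2^{-g_v}p_y(t)$. By \eqref{eq:caught}, each of the following has weight at most $M$: the state $(v,f,y')$, the node $(L,v)$, and all the remaining seed states together. So action $1$ pays at least $1/4>3\eta$, and $(L,v)$ is infected.

\emph{Later rounds.} Suppose that $\ell<L$ and $(\ell+1,v')$ is infected. Let $v''$ agree with $v'$ outside the active digit of layer $\ell$. For a suitable $j\in\Z_h$, guard $j$ of $(\ell,v'')$ has $(\ell+1,v')$ in its cell. The database has law $\mu'$ within every node, so $t$ does not change the relative weights of nodes. This guard therefore gives $(\ell+1,v')$ probability
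\[
\frac{1/2}{c+c/2}=\frac1{3c}>3\eta ,
\]
and $(\ell,v'')$ is infected in the next round.

Over any $N$ consecutive layers, every digit is active once. Hence all of layer $L-N=K-1$ becomes infected, and then so do all of layers $K-2,\dots,0$. This takes $L+2\le k$ rounds in total. Layers $0,\dots,K-1$ have weight $1-2^{-K}\ge1-\gamma$.

Let $R$ be the $U$-measure of the transcripts that are caught at some address. Step 4 and strategic privacy give
\begin{equation}\label{eq:fail}
\beta\ \ge\ \frac{(1-\gamma)R}{1+S}\ \ge\ R-\gamma-S .
\end{equation}
This holds for every choice of the scales $g_v$ and the sets $E_v$.

\medskip\noindent\textbf{Step 6: choosing the seeds.}
Let $\Gamma$ be the set of integers from $\lfloor\log_2(\theta/2)\rfloor$ to $\lfloor\log_2(2|\D|^n/\gamma)\rfloor$. Then $|\Gamma|\le H$. Independently for each $v$, choose $g_v$ uniformly from $\Gamma$. Then put each edge $f$ into $E_v$ independently, with probability
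\[
\min\bigl\{1,\ \tfrac\gamma8\,2^{g_v}\nu(f)\bigr\}.
\]
The expected weight of the seed states satisfies $\E[S]\le B^N\kappa_L\cdot2\cdot\gamma/8\le\gamma$.

Fix a dangerous $t$, and consider the sum $\sum_{f\in\EE_{i(t)}}\nu(f)\lambda_f(t)>\theta U(t)$. Edges with $p_y(t)<\theta U(t)/2$ contribute at most $\theta U(t)/2$ to it. By \eqref{eq:dom}, every other edge has $\lfloor\log_2(p_y(t)/U(t))\rfloor\in\Gamma$. So there are $g\in\Gamma$ and $X\subseteq\EE_{i(t)}$ such that $X$ contributes at least $\theta U(t)/(2H)$, and every $f=(i(t),y,y')\in X$ satisfies
\[
\lambda_f(t)>0\qquad\text{and}\qquad2^g\le p_y(t)/U(t)<2^{g+1}.
\]
In particular, $2^g\nu(X)\ge\theta/(4H)$.

Fix an address $v$. With probability at least $1/H$ we have $g_v=g$. Given this, $E_v$ meets $X$ with probability at least
\[
1-\exp\Bigl(-\frac{\gamma\theta}{32H}\Bigr)\ge\frac{\gamma\theta}{64H}.
\]
Condition further on the first edge $f$ of $X$, in a fixed order, that lies in $E_v$. This edge satisfies the first two conditions of \eqref{eq:caught}. The conditioning does not increase the inclusion probability of any other edge. So by \eqref{eq:dom}, the left side of the third condition has expectation at most $(\gamma/8)(4U(t)/\gamma)=U(t)/2$. By Markov's inequality, the third condition holds with probability at least $1/2$.

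Thus $t$ is caught at $v$ with probability at least
\[
\frac{\gamma\theta}{128H^2}=\frac{\gamma^2\delta}{128\,nH^2}\ge\frac1{\gamma B^N}.
\]
The $B^N$ addresses are independent, so $t$ is caught nowhere with probability at most $e^{-1/\gamma}\le\gamma$. Hence $\E[R]\ge U(T\setminus G)-\gamma$. Taking expectations in \eqref{eq:fail} proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The argument does not rely on a choice among equilibria. Given $t$, action $0$ is the \emph{only} action that survives $L+2$ rounds in Game~$i(t)$, at every type of positive probability. The guards of layer $L+1$ prefer it by at least $2\eta$, and by induction so do the guards of layers $L,L-1,\dots,0$. It is also preferred by $2\eta$ in the extra cell.
\end{remark}

\subsection{The General Case: Proof of Theorem~\ref{thm:main}}\label{sec:general}

\begin{proof}
(1) Fix an environment and equilibria $\sigma^1,\dots,\sigma^n$. For now also fix $i$ and $t$, and define measures on $\Omega$ by
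\[
P(\omega)=b(\omega)\,p_{x(\omega)}(t),\qquad
Q(\omega)=b(\omega)\,p_{x(\omega)_{-i}}(t),\qquad
\Delta=(P-e^\eps Q)_++(Q-e^\eps P)_+ .
\]
Considering the cases $P\ge Q$ and $P<Q$ shows that, pointwise,
\begin{equation}\label{eq:pq}
|P-Q|\le(e^\eps-1)P+\Delta .
\end{equation}
Let $F_r$ be the set of states at which $\sigma^i$ plays, for some agent, an action that does not survive $r$ rounds in Game~$0$. Then $F_0=\emptyset$.

Take an agent, a cell $C$ with $P(C)>0$, and an action $a$ that $\sigma^i$ plays at $(C,t)$. Use the conjecture that the others follow $\sigma^i$ outside $F_r$, and play any actions that survive $r$ rounds inside $F_r$.

For an alternative action $a'$, let $\phi(\omega)\in[-1,1]$ be the gain from switching to $a'$ when the others follow $\sigma^i$. Since $\sigma^i$ is an equilibrium of Game~$i$, we have $\sum_{\omega\in C}Q(\omega)\phi(\omega)\le0$. This holds trivially if $Q(C)=0$. Passing to our conjecture changes the gain only on $F_r$, and there by at most $2$. So by \eqref{eq:pq}, the posterior expected gain in Game~$0$ is at most
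\[
e^\eps-1+\frac{\Delta(C)+2P(C\cap F_r)}{P(C)} .
\]
Therefore $a$ survives $r+1$ rounds unless $\xi P(C)<\Delta(C)+2P(C\cap F_r)$. Summing over the exceptional cells of all $m$ agents gives
\[
P(F_{r+1})\le\frac m\xi\bigl(\Delta(\Omega)+2P(F_r)\bigr).
\]
Since $m/\xi\ge1$, the quantity $P(F_r)+\Delta(\Omega)$ grows by a factor of at most $2m/\xi$ in each round. Hence $P(F_k)\le(2m/\xi)^k\Delta(\Omega)$.

Now write $\Delta_{i,t}$ for $\Delta(\Omega)$, and let $w$ be the filter. Then $\sum_tw(t)\Delta_{i,t}\le2\delta$ for every $i$. Splitting each transcript's contribution into the fractions $1-w(t)$ and $w(t)$, we bound the total failure probability by
\[
\beta+\sum_{i=1}^n\sum_tw(t)\,(2m/\xi)^k\Delta_{i,t}\ \le\ \beta+2n\delta\,(2m/\xi)^k .
\]

(2) We may assume $\beta+5\gamma<1$, since otherwise $w=0$ works. Consider the zero-sum game in which one player picks $w\in[0,1]^T$, the other picks $(x,f)\in\D^n\times\EE$, and the first receives
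\[
\Phi(w;x,f)=\sum_tw(t)\bigl(p_x(t)-\lambda_f(t)/\delta\bigr).
\]
The payoff vectors $(\Phi(w;x,f))_{x,f}$ form a convex subset of a finite-dimensional space. This set is compact, by Tychonoff's theorem and dominated convergence.

A mixed strategy of the second player matters only through its marginals $\mu$ and $\nu$. Against it, the indicator of the set $G$ from Lemma~\ref{lem:contagion} earns at least $1-\beta-5\gamma$. By the minimax theorem, a single $w$ satisfies
\[
\sum_tw(t)p_x(t)-\frac1\delta\sum_tw(t)\lambda_f(t)\ \ge\ 1-\beta-5\gamma
\qquad\text{for all }x\text{ and }f .
\]
The first sum is therefore at least $1-\beta-5\gamma$. It is also at most $1$, so $\sum_tw(t)\lambda_f(t)\le\delta$ for every edge $f$. Thus $w$ is the required filter.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
For the first claim, apply Theorem~\ref{thm:main}(1) with $\delta=0$ and with the indicator of $T_\eps$ as the filter. The failure events increase with $k$, and each has probability at most $\beta$. So their union does too.

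For the converse, put $\eps=13\eta$ and fix $\gamma$. Theorem~\ref{thm:main}(2) gives a $(\beta+5\gamma)$-filter $w_\delta$ for every $\delta>0$. If $t\notin T_\eps$, then $p_y(t)-e^\eps p_{y'}(t)>0$ for some neighbors, and so $w_\delta(t)\to0$ as $\delta\to0$. Dominated convergence gives $p_x(T_\eps)\ge1-\beta-5\gamma$. Let $\gamma\to0$, and apply Lemma~\ref{lem:basic}(2) to the indicator of $T_\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
In (1) we have $\xi\ge\eta/2$, so the failure probability is at most $2n^{1-a}(4n/\eta)^{a-2}=O(1/n)$. For (2), take $\gamma=1/128$ and $\delta=n^{-a}$. For large $n$ we have $B\ge3\lfloor n/2\rfloor\ge n$, $H\le2n^2$ and $128nH^2/\gamma^3\le n^6$. So the right side of \eqref{eq:depth} is at most $a+6+7+3$. Finally, $5\gamma<1/25$.
\end{proof}

\section{Further Discussion}\label{sec:disc}

\paragraph{The Price of Depth.}
One of the main reasons for allowing $\delta>0$ is that $d$ counting queries can then be answered with about $\sqrt d$ records rather than $d$. Theorem~\ref{thm:main} shows how this advantage shrinks as the agents reason more deeply.

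Let $\D=\{\pm1\}^d$. Call a mechanism with outputs in $[-1,1]^d$ \emph{accurate} if, on every database, its expected $\ell_1$ distance from the mean record is at most $d/100$.

\begin{corollary}
There is a constant $C$ such that the following holds for all large $d$ and all $k$ with $C\log d\le k\le\infty$. The least $n$ for which some accurate mechanism is $(1/30,1/10)$-strategically private at depth $k$ against two agents is $\Theta\bigl(\sqrt{d\min\{k,d\}}\bigr)$.
\end{corollary}

\begin{proof}
\emph{Upper bound.} Take $e^\eps=1+1/60$, and clip and round all outputs to a fine grid. Laplace noise \cite{DMNS} gives an accurate $\eps$-differentially private mechanism with $n=O(d)$. By Corollary~\ref{cor:pure}, this suffices at every depth. For $k\le d$, take $\delta=240^{-k}/(20n)$. Gaussian noise \cite{DKMMN} gives an accurate $(\eps,\delta)$-differentially private mechanism with $n=O(\sqrt{d\log(1/\delta)})=O(\sqrt{dk})$. Theorem~\ref{thm:main}(1) bounds its failure probability by $1/10$.

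\emph{Lower bound.} We may assume $k\le d$, by Lemma~\ref{lem:basic}(1), and also $n\le d$. Apply Theorem~\ref{thm:main}(2) with $\gamma=1/100$ and $\delta=2^{-k}$. Here $B=3$ and $H=O(d^2)$, so the right side of \eqref{eq:depth} is at most $0.64k+O(\log d)\le k$. Lemma~\ref{lem:basic}(2) then gives a $(1,3\cdot2^{-k})$-differentially private mechanism with expected error at most $d/80$.

This forces $n\to\infty$ as $d\to\infty$. Indeed, consider databases whose records are all equal. By Markov's inequality, there are unboundedly many disjoint sets of outputs, each with probability at least $1/2$ on one such database. If $n$ were bounded, group privacy would give all these sets probability $\Omega(1)$ on a single database.

Steinke and Ullman \cite{SU} prove the following for some constant $c_0>0$ and all large $n$. If $2^{-c_0n}\le\delta'\le n^{-2}$, and a $(1,\delta')$-differentially private mechanism has expected $\ell_1$ error at most $d/10$ on every database, then $n=\Omega(\sqrt{d\log(1/\delta')})$. Taking $\delta'=\max\{3\cdot2^{-k},2^{-c_0n}\}$ gives $n=\Omega(\sqrt{d\min\{k,n\}})$. Since $k\le d$, this implies $n=\Omega(\sqrt{dk})$.
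\end{proof}

\paragraph{Choosing $\delta$.}
A curator who expects $m$ relevant parties to reason for $k$ levels can take $\delta\le\beta(\xi/2m)^k/(2n)$. For small $k$ this is affordable, since the noise usually depends on $\delta$ only through $\log(1/\delta)$. Part (2) of Theorem~\ref{thm:main} shows that the exponential dependence on $k$ cannot be avoided, except by mechanisms whose failures a public filter can remove.

\paragraph{Limits of the Model.}
The negative results use two assumptions. First, the agents know whether the record was used. If they have no information about this, their strategies cannot depend on it, and post-processing applies. Second, every type must act approximately optimally, and the agents must rely on this. Suppose instead that we ask only for approximate optimality on average over types. Then \eqref{eq:pq} shows that, under $(\eps,\delta)$-differential privacy, an equilibrium of Game~$i$ remains one in Game~$0$ up to $e^\eps-1+2\delta$.

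The environment in the Contagion Lemma is a worst-case one. Its payoffs depend on the transcript, through the index $i(t)$ only, whereas those of Example~\ref{ex:firms} do not. We leave open whether the converse holds in full for payoffs that ignore the transcript, and what the best lower-order terms in \eqref{eq:depth} are.

\begin{thebibliography}{99}
\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{CKS} C.~Canonne, G.~Kamath and T.~Steinke. The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020.
\bibitem{CvD} H.~Carlsson and E.~van Damme. Global games and equilibrium selection. \emph{Econometrica} 61, 1993.
\bibitem{CLPR} R.~Cummings, K.~Ligett, M.~Pai and A.~Roth. The strange case of privacy in equilibrium models. In \emph{EC}, 2016.
\bibitem{DFM} E.~Dekel, D.~Fudenberg and S.~Morris. Topologies on types. \emph{Theoretical Economics} 1, 2006.
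\bibitem{DKMMN} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov and M.~Naor. Our data, ourselves: privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{KM} A.~Kajii and S.~Morris. Payoff continuity in incomplete information games. \emph{Journal of Economic Theory} 82, 1998.
\bibitem{KS} S.~P.~Kasiviswanathan and A.~Smith. On the `semantics' of differential privacy: a Bayesian formulation. \emph{Journal of Privacy and Confidentiality} 6, 2014. arXiv:0803.3946.
\bibitem{Kifer} D.~Kifer et al. Bayesian and frequentist semantics for common variations of differential privacy: applications to the 2020 Census. arXiv:2209.03310, 2022.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
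\bibitem{MS} D.~Monderer and D.~Samet. Approximating common knowledge with common beliefs. \emph{Games and Economic Behavior} 1, 1989.
\bibitem{PRU} M.~Pai, A.~Roth and J.~Ullman. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801, 2014.
\bibitem{Rub} A.~Rubinstein. The electronic mail game: strategic behavior under ``almost common knowledge''. \emph{American Economic Review} 79, 1989.
\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\noindent\emph{Proof of Part 1.}
Both claims follow by induction on $r$. If some actions survive $r$ rounds at every type, then a conjecture exists, and a best response to it survives $r+1$ rounds. Smaller sets of survivors allow fewer conjectures, and hence leave fewer survivors in the next round.

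\medskip\noindent\emph{Proof of Part 2.}
Let $q_x=w\,p_x$ and $z_x=q_x(T)\in[1-\beta,1]$. Then $p'_x=q_x/z_x\le p_x/(1-\beta)$. Both $p_x$ and $p'_x$ dominate $q_x$, so their statistical distance is at most $1-z_x\le\beta$.

For neighbors $y,y'$ and $S\subseteq T$, we have $q_y(S)\le e^\eps q_{y'}(S)+\delta$ and $z_{y'}\le e^\eps z_y+\delta$. Hence
\[
p'_y(S)\ \le\ e^\eps p'_{y'}(S)\,\frac{z_{y'}}{z_y}+\frac\delta{z_y}\ \le\ e^{2\eps}p'_{y'}(S)+\frac{(1+e^\eps)\delta}{1-\beta}.
\]

\medskip\noindent\emph{Proof of Part 3.}
For the first implication, apply semantic privacy to the prior conditioned on each of the agent's cells. Given the database and the cell, the state is independent of the transcript in every game. So the posteriors on states are exactly as far apart as the posteriors on databases. When this distance is at most $\eta/2$, the expected gain from any deviation differs by at most $\eta$ between the two games.

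For the second implication, fix a prior on $\Omega=\D^n$ and give the agent a single cell. For each violating transcript $t$, choose an index $i$ and an event $S_t$ whose posterior probability in Game~$0$ exceeds its posterior probability $\pi_t$ in Game~$i$ by more than $\eta$. If $t$ is impossible in Game~$i$, take $S_t=\Omega$ and $\pi_t=0$. Let action $1$ pay the indicator of $S_t$, and let action $0$ pay $\pi_t$. At all other transcripts, let both actions pay $0$. At a violating $t$, an equilibrium of the chosen Game~$i$ may play $0$, but this action does not survive one round in Game~$0$. So the violating transcripts have probability at most $\beta$. \qed

\end{document}
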